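# A short solution of the quantum low-rank approximation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezzell, Holmes and Coles showed that the state of rank at most $R$ nearest to a state $\rho$ in Hilbert-Schmidt distance is obtained by keeping the $R$ largest eigenvalues of $\rho$ and adding the same constant to each. We prove this, uniqueness included, from the spectral theorem and the dimension of a kernel. The idea is to raise the discarded eigenvalues to the level of the smallest retained one. Up to a constant, the distance then splits into two terms, and the claimed optimum minimizes both. No majorization, eigenvalue perturbation inequality or reduction to commuting states is needed. The same device solves the problem for the trace distance, where the optimal set turns out to be larger than originally stated.

## I. Introduction

A best low-rank approximation of a matrix is found by discarding its smallest singular values. For a quantum state this lowers the trace, so the result is no longer a state. The quantum low-rank approximation problem (QLRAP) asks for the nearest *state* of rank at most $R$.

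Ezzell, Holmes and Coles [1] proved that, for the Hilbert-Schmidt distance, the unique answer is to share the discarded weight equally among the retained eigenvalues. They also showed that this state is one of many optima for the trace distance. The Hilbert-Schmidt projection had been computed earlier, for any Hermitian target, by Kyrillidis, Becker, Cevher and Koch [2]. Johnston and Li [3] later showed that the same state is optimal for every norm invariant under unitary conjugation.

All the proofs we know have two stages. They reduce to states that commute with the target, and then they solve an optimization problem for the eigenvalues. Reference [1] uses Schur's majorization theorem, followed by Lagrange multipliers or Schur convexity. Reference [2] uses Mirsky's inequality and an exchange argument. The recent derivations in Refs. [4, 5] start from von Neumann's trace inequality. The short proof in Ref. [3] rests on a consequence of Lidskii's theorem and on a majorization theorem of Li and Tsing. To identify *all* optimal states along any of these routes, one also needs the equality case of the reduction.

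In this work we avoid both stages. One identity and a one-line lemma prove the Hilbert-Schmidt theorem of Ref. [1], with uniqueness and under a weaker hypothesis on the spectrum. The trace distance is handled in the same way. There the argument also corrects Theorem 2 of Ref. [1], whose list of optimal states omits those that do not commute with the target. We treat only the two distances of Ref. [1], and do not reprove the extension to other norms in Ref. [3].

## II. Background: Low-rank approximation problem

Without the trace constraint, the problem is solved by the Eckart–Young–Mirsky theorem [6, 7]. The earlier treatments of the QLRAP pass through a stronger fact: for Hermitian $X$ and $Y$ and a unitarily invariant norm,

$$
\|X-Y\|\geq\big\|\operatorname{diag}\big(\lambda^\downarrow(X)-\lambda^\downarrow(Y)\big)\big\|,
$$

where $\lambda^\downarrow$ lists the eigenvalues in decreasing order [8, Eq. (IV.62)]. We use neither result.

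We do borrow three familiar ideas. Testing on the kernel of the approximant is the textbook proof of the operator-norm case of the Eckart–Young–Mirsky theorem. Adding a multiple of the identity is the matrix form of a Lagrange multiplier for the trace, as used in Refs. [1, 9]. The operator $G$ below is the usual dual certificate [10] for Ky Fan's principle on sums of eigenvalues [11], and Lemma 2 in effect reproves that principle. Our contribution is to combine these ideas into the splitting in Eq. (6), which leaves no optimization to be done.

## III. Quantum low-rank approximation problem

### A. General set-up

Let $\rho=\sum_{i=1}^d\lambda_i|e_i\rangle\langle e_i|$ be a state, with $\{|e_i\rangle\}$ an orthonormal basis and $\lambda_1\geq\dots\geq\lambda_d\geq0$. Call $\sigma$ *admissible* if $\sigma\geq0$, $\operatorname{Tr}\sigma=1$ and $\operatorname{rank}\sigma\leq R$. The QLRAP is to minimize a distance $D(\rho,\sigma)$ over admissible $\sigma$.

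If $R\geq\operatorname{rank}\rho$, the only optimum is $\rho$ itself, so let $1\leq R<\operatorname{rank}\rho$. Reference [1] assumes that the nonzero eigenvalues are distinct. We assume only that $\lambda_R>\lambda_{R+1}$, and we remove this assumption in Sec. III E. Write

$$
\Pi_R=\sum_{i\leq R}|e_i\rangle\langle e_i|,\qquad Q=I-\Pi_R,\qquad \tau_R=\Pi_R\rho\Pi_R,\qquad \epsilon=\sum_{i>R}\lambda_i .
$$

The candidate optimum is the admissible state

$$
\sigma^*=\tau_R+N_R,\qquad N_R=\frac{\epsilon}{R}\,\Pi_R=\frac{1-\operatorname{Tr}\tau_R}{R}\,\Pi_R. \tag{1}
$$

Both proofs use the operator

$$
G=\sum_{i>R}(\lambda_R-\lambda_i)|e_i\rangle\langle e_i|\geq 0,
$$

which raises the discarded eigenvalues of $\rho$ to $\lambda_R$:

$$
\rho+G=\tau_R+\lambda_RQ\geq\lambda_RI. \tag{2}
$$

For any state $\sigma$ we have $\operatorname{Tr}[G\sigma]=\sum_{i>R}(\lambda_R-\lambda_i)\|\sqrt\sigma\,|e_i\rangle\|^2$. Hence

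$$
\operatorname{Tr}[G\sigma]\geq0,\quad\text{with equality if and only if }Q\sigma=0. \tag{3}
$$

The rank constraint enters in only one way. An admissible $\sigma$ has a kernel of dimension at least $d-R$, so there is an orthogonal projector $K$ with

$$
\sigma K=K\sigma=0,\qquad \operatorname{Tr}K=d-R. \tag{4}
$$

### B. Hilbert-Schmidt distance

Let $D_{HS}(\rho,\sigma)=\operatorname{Tr}[(\rho-\sigma)^2]$. We first note that an operator with no small eigenvalues is far from every admissible state. We then replace $\rho$ by such an operator.

**Lemma 1.** *If $B\geq aI$ with $a>0$, then $\operatorname{Tr}[(B-\sigma)^2]\geq(d-R)a^2$ for every admissible $\sigma$.*

*Proof.* By Eq. (4), $\operatorname{Tr}[(B-\sigma)^2]\geq\operatorname{Tr}[K(B-\sigma)^2K]=\operatorname{Tr}[KB^2K]\geq(d-R)a^2$. ∎

**Theorem 1** (Theorem 1 of Ref. [1]). *The state $\sigma^*=\tau_R+N_R$ is the unique admissible minimizer of $D_{HS}(\rho,\sigma)$.*

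*Proof.* Put $a=\lambda_R+\epsilon/R$. By Eqs. (1) and (2),

$$
B:=\rho+G+\frac{\epsilon}{R}I=\sigma^*+aQ\geq aI. \tag{5}
$$

Expanding the squares and using $\operatorname{Tr}\sigma=1$ gives

$$
D_{HS}(\rho,\sigma)=\operatorname{Tr}[(B-\sigma)^2]+2\operatorname{Tr}[G\sigma]+C, \tag{6}
$$

where $C=\operatorname{Tr}[\rho^2]-\operatorname{Tr}[B^2]+2\epsilon/R$ does not depend on $\sigma$. The state $\sigma^*$ minimizes the first term by Lemma 1, because $B-\sigma^*=aQ$. It minimizes the second by Eq. (3). Hence it is optimal.

Any optimal $\sigma$ must then minimize both terms as well. The second term gives $Q\sigma=0$, so $\sigma^*-\sigma$ is orthogonal to $Q$. By Eq. (5), the first term therefore equals $\operatorname{Tr}[(\sigma^*-\sigma)^2]+(d-R)a^2$, which is minimal only when $\sigma=\sigma^*$. ∎

Reading off the eigenvalues of $\rho-\sigma^*$ gives the minimum distance,

$$
D_{HS}^*=\frac{\epsilon^2}{R}+\sum_{i>R}\lambda_i^2 .
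$$

### C. Trace distance

Let $D_T(\rho,\sigma)=\frac12\operatorname{Tr}|\rho-\sigma|$. The term $\operatorname{Tr}[G\sigma]$ again penalizes any weight that $\sigma$ places outside the range of $\Pi_R$.

**Lemma 2.** *Every admissible $\sigma$ satisfies $D_T(\rho,\sigma)\geq\epsilon+\operatorname{Tr}[G\sigma]$.*

*Proof.* Since $\rho-\sigma$ is traceless, $D_T(\rho,\sigma)$ is the trace of its positive part. This is at least $\operatorname{Tr}[K(\rho-\sigma)]=\operatorname{Tr}[K\rho]$. By Eq. (2) and the identity $\operatorname{Tr}G=(d-R)\lambda_R-\epsilon$,

$$
\operatorname{Tr}[K\rho]\geq(d-R)\lambda_R-\operatorname{Tr}[KG]=\epsilon+\operatorname{Tr}[(I-K)G]. \tag{7}
$$

Finally, $I-K\geq\sigma$, because $\sigma\leq I$ and $\sigma K=0$. ∎

**Theorem 2** (Theorem 2 of Ref. [1], corrected). *The minimum of $D_T(\rho,\sigma)$ over admissible $\sigma$ is $\epsilon$. The minimizers are exactly the states*

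$$
\sigma=\tau_R+\epsilon\,\omega,\qquad \omega\text{ a state with }\omega=\Pi_R\,\omega\,\Pi_R. \tag{8}
$$

*In particular, $\sigma^*$ is optimal.*

*Proof.* Suppose first that $Q\sigma=0$. Then $\rho-\sigma$ is the direct sum of $\tau_R-\sigma$ and $Q\rho Q$, so

$$
2D_T(\rho,\sigma)=\operatorname{Tr}|\sigma-\tau_R|+\epsilon .
$$

Since $\operatorname{Tr}[\sigma-\tau_R]=\epsilon$, the right side equals $2\epsilon$ exactly when $\sigma-\tau_R\geq0$, that is, when $\sigma$ has the form (8). Every state of that form is admissible and has $Q\sigma=0$, so the value $\epsilon$ is attained. By Lemma 2 and Eq. (3), no admissible state does better, and those with $Q\sigma\neq0$ do strictly worse. ∎

Taking $\omega$ diagonal in the basis $\{|e_i\rangle\}$ gives the states $\sum_{i\leq R}\mu_i|e_i\rangle\langle e_i|$ with $\mu_i\geq\lambda_i$. This is the family presented in Ref. [1] as the full optimal set. For $R\geq2$ it is a proper subset of (8). The discrepancy comes from Lemma 3 of that paper. Its proof argues that some diagonal state does at least as well as any given state, which does not force every optimum to be diagonal.

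### D. Comparison of Hilbert-Schmidt and trace distance

The example in Ref. [1] already exhibits the additional optima. Take $\rho=\operatorname{diag}(0.41,0.39,0.2,0)$ and $R=2$, so that $\epsilon=0.2$. The only Hilbert-Schmidt optimum is $\sigma^*=\operatorname{diag}(0.51,0.49,0,0)$, with $D_{HS}^*=0.06$.

Now let $\omega$ be the projector onto $(|e_1\rangle+|e_2\rangle)/\sqrt2$. Equation (8) gives

$$
\sigma=\begin{pmatrix}0.51&0.1\\0.1&0.49\end{pmatrix}\oplus\begin{pmatrix}0&0\\0&0\end{pmatrix}.
$$

The eigenvalues of $\rho-\sigma$ are $0.2,\,0,\,0,\,-0.2$. Thus $D_T(\rho,\sigma)=0.2$ is optimal, whereas $D_{HS}(\rho,\sigma)=0.08$ is not. This $\sigma$ does not commute with $\rho$, and its leading eigenvector makes an angle of about $42^\circ$ with $|e_1\rangle$.

### E. Degenerate spectra

If $\lambda_R=\lambda_{R+1}$, then $\Pi_R$ depends on the choice of ordered eigenbasis, but $G$ and $B$ do not. The lower bounds above still hold, so the states (1) and (8) are optimal for their respective distances, for every such choice.

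There are no other optima. Let $\sigma$ be optimal for either distance, and put $P=I-K$. We claim that

$$
(\rho+G)K=\lambda_RK,\qquad GP=0. \tag{9}
$$

For $D_T$, this follows from Eq. (7), since $\operatorname{Tr}[K\rho]\leq\epsilon$. For $D_{HS}$, equality in Lemma 1 gives $BK=aK$ and $(B-\sigma)P=0$. The former is the first half of Eq. (9). The latter gives $\sigma=PBP\geq aP$, so $\operatorname{Tr}[G\sigma]=0$ forces $GP=0$.

By Eq. (9), $K$ commutes with $\rho+G$ and with $G$, and hence with $\rho$. Moreover $\rho\leq\lambda_R$ on the range of $K$, and $\rho\geq\lambda_R$ on the range of $P$. We may therefore choose the eigenbasis so that $\Pi_R=P$. Then $Q\sigma=0$, and both proofs finish as before.

## IV. Application: Principal component analysis

Reference [1] proposes to find the principal components of $\rho$ by minimizing $D_{HS}$ variationally, an approach developed in Ref. [12]. Section III D strengthens the case for this cost function, since a trace-distance optimum can have the wrong eigenvectors and not merely the wrong eigenvalue order.

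In practice the cost is minimized only approximately. Equation (6) also controls the resulting error.

**Corollary 1.** *Every admissible $\sigma$ satisfies*

$$
D_{HS}(\rho,\sigma)-D_{HS}^*\;\geq\;\frac{\lambda_R-\lambda_{R+1}}{\lambda_R+\epsilon/R}\;D_{HS}(\sigma,\sigma^*),
$$

*and the constant is the best possible for each $\rho$.*

*Proof.* Put $g=\lambda_R-\lambda_{R+1}$, $w=\operatorname{Tr}[Q\sigma]$ and $\delta=D_{HS}(\sigma,\sigma^*)$. By Eq. (5),

$$
\operatorname{Tr}[(B-\sigma)^2]=\delta-2aw+(d-R)a^2,
$$

so Lemma 1 says that $\delta-2aw\geq0$. Since $G\geq gQ$ and $g\leq a$, Eq. (6) gives

$$
D_{HS}(\rho,\sigma)-D_{HS}^*=(\delta-2aw)+2\operatorname{Tr}[G\sigma]\geq\frac ga(\delta-2aw)+2gw=\frac ga\,\delta .
$$

Equality holds for the admissible state $\sigma^*-a|e_R\rangle\langle e_R|+a|e_{R+1}\rangle\langle e_{R+1}|$, which has $\delta=2a^2$, $w=a$ and $\operatorname{Tr}[G\sigma]=ga$. ∎

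The inequality $2aw\leq\delta$ is a positive semidefinite version of a bound of Barber and Ha [13]. They showed that the local concavity coefficient of the rank constraint, at a matrix with $R$th singular value $a$, is $1/(2a)$.

## V. Conclusions

Raising the discarded eigenvalues of the target solves the QLRAP for both distances, without first showing that an optimum commutes with the target. For the Hilbert-Schmidt distance, optimality, uniqueness and a sharp error bound all follow from Eq. (6) and Lemma 1. For the trace distance, an optimum need not commute with the target: the discarded weight may be returned as any positive semidefinite operator of trace $\epsilon$ on the principal subspace.
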